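\documentclass[10pt]{article}
\usepackage[totalwidth=450pt,totalheight=640pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\newcommand{\BP}{\textsc{Bounded Planning}}
\newcommand{\SC}{\textsc{Set Cover}}
\newcommand{\FPT}{\textnormal{FPT}}
\newcommand{\Wone}{\textnormal{W[1]}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\und}{\mathbf{u}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Pf}{\mathrm{Pf}}

\title{Faster Parameterized Algorithms and a Set Cover Barrier for\\ Planning without Preconditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Bounded planning} asks whether a goal can be reached with at most $k$ actions. For actions with no preconditions and at most $e$ effects, B\"ackstr\"om, Jonsson, Ordyniak and Szeider (2012) proved that the problem is fixed-parameter tractable if $e\le 2$ and W[1]-complete for every fixed $e\ge 3$. Their algorithm for $e=2$ takes time $2^{O(k^2)}n^{O(1)}$, and combining their reduction with the best known Steiner tree algorithm gives $4^kn^{O(1)}$. We solve this case deterministically in time $2^kn^{O(1)}$ and polynomial space. We then show that the infimum of the achievable bases is exactly the same as for Set Cover with sets of unbounded size, parameterized by the size of the universe. In particular, the base $2$ can be lowered for one problem if and only if it can be lowered for the other. We also prove that the case $e=2$ is fixed-parameter tractable in a smaller parameter, the number $\beta$ of \emph{blocked components}, however long the plan is. A randomized algorithm takes time $2^\beta n^{O(1)}$. Finally, we deduce from a recent theorem of Gaspers that for all fixed bounds on the numbers of preconditions and effects, bounded planning can be solved in time $f(k)\,n^{O(k/\sqrt{\log k})}$.
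\end{abstract}

\section{Introduction}

An instance of propositional planning consists of variables over a finite domain, an \emph{initial state}, a \emph{goal}, and a set of \emph{actions}. An action may require certain values (its \emph{preconditions}) and assigns certain values (its \emph{effects}). The task is to reach the goal by a sequence of actions. The problem is \textsc{Pspace}-complete, and even very limited fragments are NP-hard~\cite{Bylander,BN}. Downey, Fellows and Stege~\cite{DFS} proposed the plan length $k$ as a parameter, and B\"ackstr\"om et al.~\cite{BCJOS} classified most of the fragments that arise from bounding the number $p$ of preconditions and the number $e$ of effects per action. The remaining fragments have $p=0$. They were settled by the dichotomy of B\"ackstr\"om, Jonsson, Ordyniak and Szeider~\cite{BJOS,BJOSj}: the problem is fixed-parameter tractable for $e\le2$ and $\Wone$-complete for every fixed $e\ge3$. Thus $(p,e)=(0,2)$ is the one NP-hard fragment of this kind that is fixed-parameter tractable.

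The dichotomy leaves the running times open. The algorithm in~\cite{BJOS} first removes the actions that repair two variables at once, which raises the length bound to $k(k+3)+1$. It then solves a \textsc{Directed Steiner Tree} instance by the method of Guo, Niedermeier and Such\'y~\cite{GNS}. This takes time $O^*(2^{O(k^2)})$, where $O^*$ hides factors polynomial in the input size $n$. The Steiner instance has at most $2k$ terminals, so Nederlof's algorithm~\cite{Nederlof} solves it in time $O^*(4^k)$. We know of no better earlier bound. For $e\ge3$, the bounds we know have an exponent of $n$ that is linear in~$k$.

\subsection*{New Contributions}

We strengthen both sides of the dichotomy; Table~\ref{tab} gives an overview. The main result concerns the tractable side.

\begin{enumerate}[label=(1),leftmargin=*]
\item Planning with no preconditions and at most two effects can be solved deterministically in time $O^*(2^k)$ and polynomial space (Theorem~\ref{thm:main}).
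\end{enumerate}
In this bound $k$ can be replaced by the number $\rho\le k$ of actions needed when harmful effects are ignored, that is, by the optimal plan length of the delete relaxation. The obstacle to (1) is that up to $2k$ variables may need repair, so that a search over their subsets costs $4^k$. We pair these variables by a maximum matching and describe an optimal plan by augmenting paths with directed trees attached to their ends. Such a path uses a matched pair entirely or not at all, so each pair counts as a single element. This leaves $\rho$ elements.

\begin{enumerate}[label=(2),leftmargin=*]
\item The infimum of the numbers $c$ for which this fragment can be solved in time $O^*(c^k)$ equals the infimum of the numbers $c$ for which \SC{} on a universe $U$ can be solved in time $O^*(c^{|U|})$ (Theorem~\ref{thm:base}).
\end{enumerate}
Here the sets have unbounded size. For sets of bounded size, subexponential algorithms have recently appeared~\cite{CMZ,KKN}, following the refutation of the Exponential Time Hypothesis (see~\cite{Gaspers}). For the unrestricted problem it remains open whether any base below $2$ is possible~\cite{CMZ,KK}. We do not settle that question. Statement (2) is an equivalence and rests on no hypothesis. With results of Koana and Kumabe~\cite{KK} we also tie the two sides of the dichotomy together: two effects can be handled in time $O^*(2^{o(k)})$ if and only if three effects are fixed-parameter tractable (Corollary~\ref{cor}).

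\medskip
Next we show that tractability does not require short plans. Roughly, a \emph{blocked component} is a group of initially wrong variables that cannot be repaired without disturbing a variable that is initially right. The number $\beta$ of blocked components is at most $\rho$, and it can be $0$ while all plans are arbitrarily long.

\begin{enumerate}[label=(3),leftmargin=*]
\item Planning with no preconditions and at most two effects is fixed-parameter tractable in $\beta$ alone. It can be solved in randomized time $O^*(2^\beta)$ and in deterministic time $O^*(2^{O(\beta\log\beta)})$ (Theorem~\ref{thm:beta}).
\end{enumerate}
Our last result concerns the hard side. It is a short application of a recent algorithm of Gaspers~\cite{Gaspers} for constraint satisfaction, and the other results do not depend on it.

\begin{enumerate}[label=(4),leftmargin=*]
\item For all fixed $p$ and $e$, planning with at most $p$ preconditions and $e$ effects can be solved in time $k^{O(k)}n^{O(k/\sqrt{\log k})}$ (Theorem~\ref{thm:hard}).
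\end{enumerate}

\begin{table}[tb]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
effects & parameter & earlier & this paper\\
\midrule
$e=2$ & $k$ & $O^*(4^k)$ & $O^*(2^k)$; same optimal base as \SC\\
$e=2$ & $\beta$ & --- & $O^*(2^\beta)$ randomized; $O^*(2^{O(\beta\log\beta)})$ deterministic\\
fixed $e\ge3$ & $k$ & $n^{O(k)}$ & $k^{O(k)}n^{O(k/\sqrt{\log k})}$, using~\cite{Gaspers}\\
\bottomrule
\end{tabular}
\caption{Running times for \BP{} without preconditions. The bound $O^*(4^k)$ results from combining~\cite{BJOS} with~\cite{Nederlof}.}
\label{tab}
\end{table}

Several ingredients come from earlier work. The division of effects into good and bad ones, and the directed graph built from it, are from~\cite{BJOS}. When all variables are initially wrong, our graph problem is essentially the mixed edge cover problem of Kir\'aly and Yokoi~\cite{KY}. Inclusion--exclusion over branching walks is due to Nederlof~\cite{Nederlof}. Sieving over pairs of vertices was used to count perfect matchings by Bj\"orklund~\cite{Bjorklund} and by Cygan and Pilipczuk~\cite{CP}. Sieving over components with an algebraic test for matchings was used by Gutin, Wahlstr\"om and Yeo~\cite{GWY}. One direction of (2) adapts a reduction of Cygan et al.~\cite{Cygan}. The other cuts a solution into a few small parts, as in~\cite{Fuchs,KT} and, most closely,~\cite{KK}.

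\section{Parameterized Complexity}

We recall only what is needed and refer to~\cite{FG} for background. A problem with parameter $\kappa$ is \emph{fixed-parameter tractable} (in $\FPT$) if instances of size $n$ can be solved in time $f(\kappa)n^{O(1)}$ for a computable function $f$. A $\Wone$-complete problem is in $\FPT$ if and only if $\FPT=\Wone$. The \emph{base} of a parameterized problem is the infimum of all $c\ge1$ for which it can be solved in time $O^*(c^\kappa)$; the degree of the hidden polynomial may depend on $c$. As in~\cite{KK}, $2^{o(\kappa)}$ means $2^{\kappa/\delta(\kappa)}$ for a computable, positive, nondecreasing and unbounded function $\delta$. Algorithms are deterministic unless stated otherwise, and logarithms are binary.

\begin{quote}
\SC\\
\emph{Instance:} A finite set $U$, a family $\mathcal S$ of subsets of $U$, and an integer $t$.\\
\emph{Parameter:} $|U|$.\\
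\emph{Question:} Is $U$ the union of at most $t$ members of $\mathcal S$?
\end{quote}

A \emph{monotone circuit} has inputs $0$, $1$ and variables, and binary addition and multiplication gates. A monomial \emph{occurs} in a polynomial if its coefficient is nonzero. For variables $y_u$ we write $y^X=\prod_{u\in X}y_u$.

We use the usual inclusion--exclusion sieve. Let $\Psi$ be a polynomial in $y_u$, $u\in U$, and possibly further variables. For $Y\subseteq U$, obtain $\Psi_Y$ by substituting a new variable $\xi$ for each $y_u$ with $u\in Y$, and $0$ for the other $y_u$. With square brackets denoting coefficients,
\begin{equation}\label{eq:sieve}
[y^U]\,\Psi=\sum_{Y\subseteq U}(-1)^{|U\setminus Y|}\,[\xi^{|U|}]\,\Psi_Y .
\end{equation}
Indeed, the alternating sum cancels every monomial that misses some $y_u$, and $y^U$ is the only remaining monomial of degree $|U|$ in these variables.

The following two results are from recent preprints. The first is used only for Corollary~\ref{cor} and the second only for Theorem~\ref{thm:hard}.

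\begin{proposition}[Koana and Kumabe {\cite[Theorems 1.1 and 1.2]{KK}}]\label{pro:kk}
If \SC{} can be solved in time $O^*(2^{o(|U|)})$, then $\FPT=\Wone$. If $\FPT=\Wone$, then one can decide in time $O^*(2^{o(d)})$ whether a multilinear monomial of degree $d$ occurs in the output of a given monotone circuit.
\end{proposition}

An instance of \emph{Ring CSP} has variables with finite domains, and constraints that map the assignments of their scopes to a commutative ring. Its \emph{partition function} is the sum, over all assignments, of the product of the constraint values. The \emph{width} of a constraint is the logarithm of the number of assignments to its scope.

\begin{proposition}[Gaspers {\cite[Theorem 27]{Gaspers}}]\label{pro:gaspers}
If the constraint widths are at most $B$ and sum to $L$, then, after the input has been read, the partition function can be computed with $2^{O(L/\sqrt{\log(2+L/B)})}$ operations. A ring operation or an evaluation of a constraint counts as one operation.
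\end{proposition}

\section{Planning Framework}

We work in the SAS$^+$ formalism~\cite{BN}. An instance is a tuple $\PP=\langle V,D,A,I,G\rangle$ with a finite set $V$ of \emph{variables}, a finite \emph{domain} $D$, and a finite set $A$ of \emph{actions}. A \emph{state} maps $V$ to $D$. A \emph{partial state} may also take the value $\und$ (undefined). The \emph{initial state} $I$ is a state. The \emph{goal} $G$ is a partial state, and so are the \emph{precondition} $\pre(a)$ and the \emph{effect} $\eff(a)$ of each action $a$.

An action $a$ can be applied in a state that agrees with all defined values of $\pre(a)$. It \emph{affects} each variable $v$ with $\eff(a)[v]\ne\und$ by setting it to $\eff(a)[v]$, and leaves the other variables unchanged. A \emph{plan} is a sequence of actions that can be applied in turn from $I$ and ends in a state that agrees with all defined values of $G$. Let $\opt(\PP)$ be the length of a shortest plan, or $\infty$ if there is none.

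\begin{quote}
\BP\\
\emph{Instance:} A SAS$^+$ instance $\PP$ and a positive integer $k$.\\
\emph{Parameter:} $k$, unless another parameter is named.\\
\emph{Question:} Is $\opt(\PP)\le k$?
\end{quote}

In $(p,e)$-\BP{}, every precondition has at most $p$ defined values and every effect has at most $e$. The domain is unrestricted. Throughout,
\[
T=\{\,v\in V : G[v]\ne\und \text{ and } I[v]\ne G[v]\,\}
\]
is the set of variables that are initially wrong. Every plan affects every variable of $T$.

\section{Algorithms for $(0,e)$-\BP}

We first treat the $\Wone$-complete cases, where the argument also allows preconditions. The rest of the section concerns $e=2$, first with the plan length as the parameter and then with the number of blocked components.

\subsection{The $\Wone$-Complete Cases}

\begin{theorem}\label{thm:hard}
For all fixed $p\ge0$ and $e\ge1$, $(p,e)$-\BP{} can be solved in time $k^{O(k)}n^{O(k/\sqrt{\log k})}$ for $k\ge2$.
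\end{theorem}

\begin{proof}
Put $d=p+e$. An action $a$ \emph{mentions} $v$ if $\pre(a)[v]$ or $\eff(a)[v]$ is defined. In that case the value it \emph{leaves} on $v$ is $\eff(a)[v]$ if this is defined, and $\pre(a)[v]$ otherwise. A plan of length at most $k$ mentions at most $dk$ variables. We use color coding~\cite{AYZ}: in time $O^*(2^{O(dk)})$ we construct a family of maps $V\to\{1,\dots,dk\}$ such that every set of at most $dk$ variables is mapped injectively by one of them~\cite{NSS}.

We try every map $\chi$ in the family, every length $\ell\le k$, and all sets $K_1,\dots,K_\ell$ of at most $d$ colors each whose union contains $\chi(T)$. There are $O^*(k^{O(k)})$ choices. For each we look for actions $a_1,\dots,a_\ell$ that satisfy the following conditions.
\begin{enumerate}[label=(\roman*)]
\item The map $\chi$ sends the variables mentioned by $a_i$ bijectively to $K_i$. Write $v(i,c)$ for the one of color $c$. If $v\in T$ and $\chi(v)\in K_i$, then $v(i,\chi(v))=v$.
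\item If $i$ is the first position with $c\in K_i$, then a precondition of $a_i$ on $v(i,c)$, if there is one, agrees with $I$. If $i$ is the last such position, then the value left on $v(i,c)$ is its goal value, if there is one.
\item If $i<j$ are consecutive among the positions that contain $c$, then $v(i,c)=v(j,c)$. A precondition of $a_j$ on this variable, if there is one, equals the value left by $a_i$.
\end{enumerate}
Under these conditions each mentioned variable is mentioned exactly at the positions that contain its color, and all variables of $T$ are mentioned. Following each variable along its positions shows that $\langle a_1,\dots,a_\ell\rangle$ is a plan. Conversely, every plan of length at most $k$ satisfies the conditions for one of our choices.

Conditions (i) and (ii) amount to one unary constraint per position, and (iii) to at most $dk$ binary constraints, all over the domain $A$. We may assume $|A|\ge2$. After adding a dummy variable and trivially true constraints, we have exactly $m=(d+1)k$ constraints, each on two variables. Apply Proposition~\ref{pro:gaspers} with $0/1$-valued constraints, $B=2\log|A|$ and $L=mB$, over the integers modulo a power of two just above $|A|^{k+1}$. This counts the solutions with $|A|^{O(m/\sqrt{\log(2+m)})}$ operations, each of polynomial cost.
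\end{proof}

\subsection{Two Effects: Plan Length}\label{sec:two}

From now on $\PP$ has no preconditions and at most two effects per action. Variables without a goal value are then irrelevant, so we delete them; we assume that $V$ remains nonempty. An effect is \emph{good} if it assigns the goal value and \emph{bad} otherwise. A sequence of actions is a plan if and only if every variable of $T$ receives a good effect and every bad effect is followed by a good effect on the same variable. Hence actions without a good effect can be deleted as well. Each remaining action is \emph{good} (one or two good effects and no bad one) or \emph{mixed} (one good and one bad effect).

We record the actions in the following objects.
\begin{itemize}
\item $C$ is the set of variables that are affected by some good action.
\item $E$ contains an undirected edge $vw$ if some good action affects both $v$ and $w$. Thus both ends of every edge lie in $C$.
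\item $F$ contains an arc $(v,w)$ if some mixed action has a bad effect on $v$ and a good effect on $w$.
\end{itemize}
For $S\subseteq V$, let $E[S]$ and $F[S]$ be the graph and the digraph induced on $S$. Fix a maximum matching $M_0$ of $E[T]$ and put
\[
\rho=|T|-|M_0| .
\]
If $\PP$ has a plan, then $\rho$ is the least number of actions that give every variable of $T$ a good effect, because those actions that serve two new variables form a matching of $E[T]$. In other words, $\rho$ is the optimal plan length of the delete relaxation.

A strong component of $F[T]$ is \emph{blocked} if it is disjoint from $C$ and no arc of $F[T]$ enters it. Let $\beta$ be the number of blocked components, and let $H$ contain one variable from each of them. Every vertex of a digraph is reachable from a strong component without entering arcs. Therefore
\begin{equation}\label{eq:reach}
\text{every variable of $T$ is reachable in $F[T]$ from $(T\cap C)\cup H$.}
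\end{equation}
No edge meets $H$, so $\beta\le|T|-2|M_0|\le\rho$.

A \emph{branching walk} is a rooted tree with a map from its nodes to $V$ that sends each parent--child pair to an arc of $F$. It \emph{starts} at the image of the root and \emph{visits} all images. Its \emph{weight} is the number of non-root nodes that are mapped outside $T$. A \emph{scheme} consists of a list of good actions and a list of branching walks, both with repetitions allowed, such that
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item every variable of $T\cap C$ is affected by a listed action;
\item every listed walk starts at a variable affected by a listed action;
\item every variable of $H$ is visited by a listed walk.
\end{enumerate}
The \emph{cost} of a scheme is $|T\setminus C|$ plus the number of listed actions plus the total weight of the walks. The next two lemmas show that $\opt(\PP)$ is the least cost of a scheme.

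\begin{lemma}\label{lem:scheme}
If there is a scheme of cost $c$, then $\opt(\PP)\le c$.
\end{lemma}

\begin{proof}
Let $S_0$ be the set of variables affected by the listed actions. Let $S$ consist of $S_0$, $T$ and all visited variables. By (S1)--(S3) and \eqref{eq:reach}, every $v\in S$ has a finite distance $\dist(v)$ from $S_0$ in $F[S]$. For each $v\in S\setminus S_0$ choose a mixed action with a good effect on $v$ and a bad effect on a variable of $S$ at distance $\dist(v)-1$. Execute these actions in order of nonincreasing $\dist(v)$, and then execute the listed actions. All bad effects are on $S$, and each variable of $S$ receives a good effect after all bad effects on it. So we have a plan.

By (S1) and (S2), a variable of $S\setminus S_0$ either lies in $T\setminus C$, or lies outside $T$ and is the image of a non-root node. Hence the plan has length at most $c$.
\end{proof}

\begin{lemma}\label{lem:normal}
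If $\PP$ has a plan, then there are a set $S$ with $T\subseteq S\subseteq V$, a maximum matching $M$ of $E[S]$, and out-trees $\tau_v$ in $F[S]$, one rooted at each $v\in S\cap C$, such that the trees partition $S$ and
\[
|S|-|M|\le\opt(\PP).
\]
\end{lemma}

\begin{proof}
Take a shortest plan and let $S$ be the set of variables it affects. For $v\in S$, let $\lambda(v)$ be the last position at which $v$ is affected. The effect there is good. If $v\notin C$, then the action at $\lambda(v)$ is mixed and has a bad effect on some $w\in S$. We have $(w,v)\in F$ and $\lambda(w)>\lambda(v)$, and we make $w$ the parent of $v$. Since $\lambda$ increases towards the parent, this defines the required trees.

At most two variables share a value of $\lambda$, and two that do so form an edge of $E[S]$. These edges are disjoint. Hence $\lambda$ takes at least $|S|-|M|$ different values.
\end{proof}

The trees $\tau_v$ are branching walks of total weight $|S\setminus(T\cup C)|$. Add one good action for each edge of $M$ and one for each unmatched variable of $S\cap C$. The result is a scheme of cost
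\begin{equation}\label{eq:cost}
|T\setminus C|+\bigl(|S\cap C|-|M|\bigr)+|S\setminus(T\cup C)|=|S|-|M| .
\end{equation}
In particular, $\opt(\PP)\le|V|$ whenever there is a plan. Moreover, at most $|S\setminus T|$ edges of $M$ have an end outside $T$, so $|M_0|\ge|M|-|S\setminus T|$ and $\rho\le\opt(\PP)$. We may therefore assume that $\rho\le k\le|V|$.

We now encode branching walks by polynomials. The variable $z$ records the weight, and $y_w$ records a visit to $w\in H$. Put $f_w=z$ for $w\notin T$, $f_w=1+y_w$ for $w\in H$, and $f_w=1$ for $w\in T\setminus H$. Define
\[
W_{v,1}=1,\qquad
W_{v,s}=\sum_{(v,w)\in F}\ \sum_{i=1}^{s-1}W_{v,i}\,f_w\,W_{w,s-i}\quad(s\ge2),\qquad
W_v=\sum_{s=1}^{|V|}W_{v,s}.
\]
The recurrence splits off the last child of the root of an ordered tree. So a term of $W_v$ describes a branching walk that starts at $v$ and has at most $|V|$ nodes, in which some of the non-root nodes mapped to $H$ are \emph{marked}. The term equals $z^{\text{weight}}$ times one factor $y_w$ for each marked node mapped to $w$. Every such marked walk gives a term.

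The main step is to encode whole schemes with only $\rho$ variables besides $z$. Let
\[
U=M_0\cup\bigl(T\setminus V(M_0)\bigr),
\]
where $V(M_0)$ is the set of matched variables. Then $|U|=\rho$ and $H\subseteq U$. We use a variable $y_u$ for each $u\in U$.

\begin{lemma}\label{lem:circuit}
One can construct in polynomial time a monotone circuit for a polynomial $\Phi$ in $z$ and $y_u$, $u\in U$, such that
\[
\opt(\PP)=\rho+\min\{\,j : z^jy^U\text{ occurs in }\Phi\,\},
\]
where $\min\emptyset=\infty$. At every gate, the degree and the logarithm of the sum of the coefficients are bounded by a polynomial in $|V|$.
\end{lemma}

\begin{proof}
For $v\in C$ and $1\le i\le|M_0|$ define
\begin{align*}
L_{v,0}&=\sum_{\substack{w\,:\,vw\in E\\ w\in T\setminus V(M_0)}}y_w\;+\sum_{\substack{w\,:\,vw\in E\\ w\notin T}}z\,W_w,
&
L_{v,i}&=\sum_{\substack{w,w'\,:\,vw\in E\\ ww'\in M_0}}y_{ww'}\,L_{w',i-1},
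\end{align*}
and let
\[
\Lambda=\sum_{v\in T\cap C}W_v+\sum_{v\in C\setminus T}W_v\Bigl(z+\sum_{i=0}^{|M_0|}L_{v,i}\Bigr),
\qquad
\Phi=(1+\Lambda)^{|V|}\prod_{u\in U\setminus H}(1+y_u).
\]
These equations form a circuit of polynomial size. The polynomials $W_{v,s}$, $L_{v,i}$ and $\Lambda$ have degree $O(|V|)$ and coefficient sum $(2|V|)^{O(|V|)}$, which gives the stated bounds.

A term of $\Lambda$ describes a \emph{piece} of one of three kinds.
\begin{enumerate}[label=(\alph*)]
\item A marked branching walk that starts in $T\cap C$.
\item A marked branching walk that starts in $C\setminus T$. It carries one extra factor $z$.
\item A marked branching walk that starts at some $v\in C\setminus T$, together with an \emph{alternating walk}
\[
v,\,w_1,\,w_1',\,\dots,\,w_i,\,w_i',\,w
\]
in $E$. Each of the $i\ge0$ edges $w_1w_1',\dots,w_iw_i'$ lies in $M_0$ and contributes its $y$-variable. We call the other $i+1$ edges \emph{links}. The end $w$ either lies in $T\setminus V(M_0)$ and contributes $y_w$, or lies outside $T$ and contributes one extra factor $z$ and a second marked branching walk, which starts at $w$.
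\end{enumerate}
A term of $\Phi$ describes a list of at most $|V|$ pieces and a subset of $U\setminus H$. The lemma follows from two claims.

\begin{claim}
If $z^jy^U$ occurs in $\Phi$, then $\opt(\PP)\le\rho+j$.
\end{claim}

Take a term equal to $z^jy^U$. Suppose it has $b$ pieces of kind (b) and $r$ pieces of kind (c), and that $r'$ of the $r$ alternating walks end in $T$. No $y$-variable is repeated. Thus each edge of $M_0$ contributes at most once, and the $r'$ ends in $T$ are distinct. List all branching walks of the pieces, together with the following good actions:
\begin{itemize}
\item one for each link, and one for each edge of $M_0$ that contributes to no alternating walk; these are $|M_0|+r$ actions;
\item one for each variable of $(T\cap C)\setminus V(M_0)$ that is not the end of an alternating walk; these are $|T\cap C|-2|M_0|-r'$ actions;
\item one for the start of each piece of kind (b).
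\end{itemize}
Both ends of a contributing edge of $M_0$ lie on links, and so do both ends of each alternating walk. Hence (S1) and (S2) hold. For $u\in H$ the factor $y_u$ can only come from a marked node, because $u$ lies on no edge and the last product in $\Phi$ omits $H$. This gives (S3). The exponent $j$ equals $b+(r-r')$ plus the total weight. So the scheme has cost $|T\setminus C|+|T\cap C|-|M_0|+j=\rho+j$, and Lemma~\ref{lem:scheme} proves the claim. Note that the pieces may share variables outside $T$; schemes allow this.

\begin{claim}
If $\PP$ has a plan, then $z^jy^U$ occurs in $\Phi$ for some $j\le\opt(\PP)-\rho$.
\end{claim}

Take $S$, $M$ and the trees $\tau_v$ from Lemma~\ref{lem:normal}, and mark every variable of $H$ in the tree that contains it. This is possible because $H\cap C=\emptyset$, so no such variable is a root. Put $r=|M|-|M_0|$, which is nonnegative since $M_0$ is a matching of $E[S]$. The symmetric difference of $M$ and $M_0$ contains $r$ vertex-disjoint $M_0$-augmenting paths. Their inner vertices lie in $V(M_0)\subseteq T$, and their ends lie in $S\cap C$. Each path has an end outside $T$, since $M_0$ is maximum in $E[T]$.

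Each path, read from an end outside $T$, forms a piece of kind (c) together with the trees rooted at its ends outside $T$. Every other tree forms a piece of kind (a) or (b). There are at most $|V|$ pieces. They use each $y_u$ at most once, and exactly once if $u\in H$. The last product in $\Phi$ supplies the missing $y$-variables. Each variable of $S\setminus T$ contributes one factor $z$, except for the first vertex of each path. Thus $j=|S\setminus T|-r$, and
\[
\rho+j=|T|-|M_0|+|S\setminus T|-|M|+|M_0|=|S|-|M|\le\opt(\PP).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
$(0,2)$-\BP{} can be solved in polynomial space and in time $O^*(2^{\min(\rho,k)})$, and hence in time $O^*(2^k)$.
\end{theorem}

\begin{proof}
Compute $\rho$ by a maximum matching algorithm and reject if $\rho>k$. Otherwise compute the polynomial $[y^U]\,\Phi\in\mathbb Z[z]$ by \eqref{eq:sieve}, handling one set $Y\subseteq U$ at a time. By Lemma~\ref{lem:circuit}, each of the $2^\rho$ polynomials $\Phi_Y\in\mathbb Z[\xi,z]$ can be computed gate by gate in polynomial time. Accept if $z^j$ occurs in the result for some $j\le k-\rho$.
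\end{proof}

A plan can also be constructed in time $O^*(2^k)$. Delete actions one at a time as long as the answer stays positive. At most $k$ actions remain. Order them from the end of the plan backwards, always taking an action that is good or whose bad effect is repaired by an action already taken.

\subsection{Two Effects: Blocked Components}

To reduce the exponent from $\rho$ to $\beta$, we sieve over $H$ only and handle the matching in polynomial time.

\begin{theorem}\label{thm:beta}
$(0,2)$-\BP{} is fixed-parameter tractable in $\beta$. More precisely:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item it can be solved in time $O^*(2^\beta)$ and polynomial space by a randomized algorithm that rejects every \textsc{No}-instance and accepts every \textsc{Yes}-instance with probability at least $1/2$;
\item it can be solved deterministically in time $O^*(2^{O(\beta\log(\beta+2))})$.
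\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $g_v=zW_v$ for $v\in T\cap C$ and $g_v=1+zW_v$ for $v\in C\setminus T$. If $|C|$ is odd, add a dummy index $v$ with $g_v=1$ that lies on no edge. Order the indices and introduce a variable $x_{vw}$ for each edge $vw\in E$. Let $N$ be the skew-symmetric matrix whose entries for $v<w$ are
\[
N_{vw}=\begin{cases}g_vg_w+z\,x_{vw}W_vW_w&\text{if }vw\in E,\\ g_vg_w&\text{otherwise.}\end{cases}
\]
Expand the Pfaffian of $N$ and group the terms by the set $M$ of pairs that use the summand containing $x_{vw}$. Up to a sign that depends only on $M$, the remaining indices contribute the Pfaffian of the skew-symmetric matrix with entries $g_vg_w$ above the diagonal. This equals the product of their $g_v$, because a skew-symmetric matrix of even order with all ones above the diagonal has Pfaffian $1$. Hence
\begin{equation}\label{eq:pf}
\Pf(N)=\sum_{M}\ \pm\prod_{vw\in M}z\,x_{vw}W_vW_w\prod_{v\notin V(M)}g_v ,
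\end{equation}
where $M$ ranges over all matchings in $E$. Let $q_j$ be the coefficient of $z^jy^H$ in $\Pf(N)$. It is a polynomial in the $x_{vw}$ of degree at most $|V|/2$.

\begin{claim}
$\opt(\PP)\le k$ if and only if $q_j\ne0$ for some $j\le k-|T\setminus C|$.
\end{claim}

Different matchings give different monomials in the $x_{vw}$, and all terms of one matching have the same sign. So nothing cancels in \eqref{eq:pf}. Consider a term that contributes to $q_j$. List a good action for each edge of $M$, and one for each unmatched $v$ at which the summand $zW_v$ was chosen. List also the branching walks chosen from the factors $W_v$. This is a scheme of cost $|T\setminus C|+j$, and Lemma~\ref{lem:scheme} applies.

Conversely, take $S$, $M$ and the trees from Lemma~\ref{lem:normal}, with all of $H$ marked. In the summand of $M$ choose $\tau_v$ from $W_v$ for each $v\in S\cap C$, and choose $1$ from every other $g_v$. By \eqref{eq:cost} this term contributes to $q_j$ with $|T\setminus C|+j=|S|-|M|\le\opt(\PP)$. The claim follows.

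Substitute independent, uniformly random values from $\{1,\dots,2^{\lceil\log|V|\rceil}\}$ for the $x_{vw}$. Compute the values of all $q_j$ by \eqref{eq:sieve}, with $H$ in place of $U$. Each of the $2^\beta$ summands needs one Pfaffian over $\mathbb Z[\xi,z]$ whose entries have polynomial degree and bit length. This takes polynomial time by evaluation, elimination and interpolation. Accept if the value of $q_j$ is nonzero for some $j\le k-|T\setminus C|$. By the Schwartz--Zippel lemma, a nonzero $q_j$ vanishes at the random point with probability at most $1/2$.

\medskip
(ii) For $v\in C$ and nonempty $Z\subseteq H$, let $d(v,Z)$ be the least $j$ such that $z^jy^Z$ occurs in $W_v$, or $\infty$ if there is none. All these values can be computed by \eqref{eq:sieve} in time $O^*(3^\beta)$. Try every partition of $H$ into blocks. The \emph{items} are the blocks and the variables of $T\cap C$. For an item $i$ that is a variable, put $d(i,i)=0$ and $d(v,i)=\infty$ for $v\ne i$. Give single items and pairs of items the prices
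\[
\pi(i)=1+\min_{v\in C}d(v,i),\qquad
\pi(i,i')=1+\min_{v,v'\,:\,vv'\in E}\bigl(d(v,i)+d(v',i')\bigr).
\]
If $i$ is a block, lower $\pi(i)$ to $\min_{v\in T\cap C}d(v,i)$ when that is smaller. Replace infinite prices by $|V|+1$. A cheapest partition of the items into singletons and pairs can be found in polynomial time by weighted matching. Accept if its price is at most $k-|T\setminus C|$ for some partition of $H$.

Suppose we accept. Each summand $1$ in a price pays for a good action, and each value $d(v,Z)$ pays for a branching walk from $v$ that visits $Z$. A walk with a lowered price starts at a variable of $T\cap C$, which is affected by the action of its own item. So there is a scheme of cost at most $k$.

Conversely, suppose $\opt(\PP)\le k$, and take $S$, $M$ and the trees from Lemma~\ref{lem:normal}. Use the nonempty sets $H\cap V(\tau_v)$ as blocks. A block whose root lies in $T$ stays single, at a price of at most the weight of its tree. Assign to each root in $T$ the root itself as an item, and to each root outside $T$ its block, if it has one. Pair two assigned items if their roots are matched by $M$, and leave the others single. This pays for at most $|S\cap C|-|M|$ actions, and for at most the total weight of the trees. By \eqref{eq:cost} the algorithm accepts.
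\end{proof}

Nothing similar holds for three effects unless $\mathrm P=\mathrm{NP}$. Instances in which every action is good and every variable lies in $C$ have no blocked components, yet they already express \textsc{Exact Cover by 3-Sets}.

\section{Running-Time Lower Bounds}

We now show that the base $2$ in Theorem~\ref{thm:main} can be improved exactly as far as the base for \SC.

\begin{theorem}\label{thm:base}
The following problems have the same base: $(0,2)$-\BP{} with parameter $k$, $(0,2)$-\BP{} with parameter $\rho$, and \SC{} with parameter $|U|$. The same holds if bases are defined by bounded-error randomized algorithms.
\end{theorem}

We prove one lemma for each direction and then combine them.

\subsection{From \SC{} to Planning}

The first lemma translates the reduction of Cygan et al.~\cite{Cygan} for \textsc{Steiner Tree}, including their grouping of sets.

\begin{lemma}\label{lem:from}
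For every fixed integer $g\ge1$, an instance $(U,\mathcal S,t)$ of \SC{} can be transformed in polynomial time into an equivalent instance of $(0,2)$-\BP{} with domain $\{0,1\}$ and
\[
|U|\le k\le(1+1/g)(|U|+g),\qquad \beta\le|U|+g .
\]
\end{lemma}

\begin{proof}
We may assume $1\le t\le|U|$. Add fewer than $g$ new elements, each in a new singleton set, and raise $t$ by their number so that $g$ divides $t$. Call the new universe $U'$, and let $\mathcal S'$ be the family of all unions of at most $g$ of the sets. Then $U'$ has a cover by at most $t$ sets if and only if it has one by at most $t/g$ members of $\mathcal S'$.

Create a variable for each element of $U'$, with initial value $0$, and a variable for each member of $\mathcal S'$, with initial value $1$. All goal values are $1$. For each $X\in\mathcal S'$ there is an action $a_X$ that sets $X$ to $1$. For each $x\in X$ there is an action $a_{X,x}$ that sets $x$ to $1$ and $X$ to $0$.

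A plan contains an action $a_{X,x}$ for every element $x$, and it contains $a_X$ for every set $X$ used in this way. These sets cover $U'$. Conversely, a cover gives a plan that first repairs each element through a set containing it and then restores the sets. So the optimal plan length is $|U'|$ plus the size of a smallest cover, and we put $k=|U'|+t/g$. The blocked components are the single elements of $U'$.
\end{proof}

In particular, time $O^*(c^\beta)$ with $c<2$ in Theorem~\ref{thm:beta} would also lower the (randomized) base of \SC.

\subsection{From Planning to \SC}

Koana and Kumabe~\cite{KK} cut a parse tree into small parts and reassemble them with an algorithm for \textsc{Clique}. We use \SC{} for the reassembly, which needs only constantly many additional elements and so preserves the base.

\begin{lemma}\label{lem:to}
Suppose that \SC{} can be solved in time $O^*(c^{|U|})$, where $c\ge1$, and let $c'>c$. Given a monotone circuit $\Gamma$ with variables $y_u$, $u\in U$, one can decide in time $O^*(c'^{\,|U|})$ whether $y^U$ occurs in its output.
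\end{lemma}

\begin{proof}
Let the given algorithm take time $O(c^{|U|}(|U|+|\mathcal S|)^a)$ with $a\ge2$. Let $\mathsf h$ be the binary entropy function, and fix an integer $r\ge6$ with $c\cdot2^{a\,\mathsf h(3/r)}\le c'$. Put $s=|U|$ and $\Delta=\lceil s/r\rceil$. The multilinear monomials of bounded degree at all gates can be listed bottom-up. This solves the problem in polynomial time if $s<2r$, so assume $s\ge2r$. Then $2\Delta\le3s/r$.

A \emph{parse tree} at a gate is obtained by unfolding the circuit from that gate, keeping both inputs of each multiplication and one input of each addition, and avoiding the input $0$. Since nothing cancels, a monomial occurs at a gate if and only if it is the product of the leaves of a parse tree at that gate.

We try every $q\le r$, every sequence $g_1,\dots,g_q$ of gates, and all nonnegative integers $d_1,\dots,d_{q+1}$ with sum $s+q$. There are polynomially many choices. Let $g_{q+1}$ be the output gate, and introduce new variables $w_1,\dots,w_q$. For $1\le i\le q+1$, obtain $\Gamma_i$ from $\Gamma$ by adding $w_j$ to the value of the gate $g_j$, for every $j<i$.

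We build a \SC{} instance with budget $q+1$. Its universe consists of $U$, the elements $w_1,\dots,w_q$, and \emph{tags} $t_1,\dots,t_{q+1}$. It contains the set $X\cup J\cup\{t_i\}$ whenever
\[
X\subseteq U,\qquad J\subseteq\{w_1,\dots,w_{i-1}\},\qquad |X|\le2\Delta,\qquad |X|+|J|=d_i,
\]
and $y^X\prod_{w\in J}w$ occurs at $g_i$ in $\Gamma_i$.

\begin{claim}
The monomial $y^U$ occurs in the output of $\Gamma$ if and only if one of these instances is a \textsc{Yes}-instance.
\end{claim}

Take a parse tree for $y^U$. As long as it has at least $\Delta$ leaves labeled with $y$-variables, choose a lowest node whose subtree has at least $\Delta$ such leaves. This subtree has at most $2\Delta$ of them. In round $i$, let $g_i$ be the gate of the chosen node, cut off the subtree as part $i$, and put a leaf $w_i$ in its place. The process stops after $q\le s/\Delta\le r$ rounds, and what remains is part $q+1$. Part $i$ shows that the product of its leaves occurs at $g_i$ in $\Gamma_i$. Every $y_u$ and every $w_j$ lies in exactly one part. So the parts give a cover for the corresponding choice of the $d_i$.

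Conversely, a cover within the budget contains exactly one set $X_i\cup J_i\cup\{t_i\}$ for each tag. The sizes of these sets add up to the size of the universe, so the sets are disjoint. Choose a parse tree in $\Gamma_i$ for each of the monomials. For $i=1,\dots,q+1$ in turn, replace each leaf $w_j$ of the $i$th tree, with the additions that introduced it, by the tree already built for $g_j$. This yields a parse tree of $\Gamma$ at $g_i$. Every $w_j$ lies in exactly one $J_i$, and there $i>j$. Hence the last tree contains each part exactly once, and its monomial is $\prod_iy^{X_i}=y^U$. The claim follows.

There are at most $R=2^r2^{\mathsf h(3/r)s}$ pairs $(X,J)$ with $|X|\le2\Delta$. Their monomials can be listed at all gates of $\Gamma_i$, bottom-up, in time $O^*(R^2)$. Each \SC{} instance has at most $s+2r+1$ elements and at most $(r+1)R$ sets. The total time is therefore $O^*(c^sR^a)\le O^*(c'^{\,s})$.
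\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:base}]
Let $c_k$, $c_\rho$ and $c_{\mathrm{SC}}$ be the three bases. Instances with $\rho>k$ are rejected in polynomial time, so $c_k\le c_\rho$. Lemma~\ref{lem:from} gives $c_{\mathrm{SC}}\le c_k^{1+1/g}$ for every $g$, and hence $c_{\mathrm{SC}}\le c_k$.

For the remaining inequality take the circuit of Lemma~\ref{lem:circuit}. Replace each gate by gates that compute its coefficients of $z^0,\dots,z^{k-\rho}$, and add up those of the output gate. Since $k\le|V|$, this gives a monotone circuit $\Gamma$ of polynomial size in $\rho$ variables. The monomial $y^U$ occurs in its output if and only if $\opt(\PP)\le k$. Lemma~\ref{lem:to} now gives $c_\rho\le c_{\mathrm{SC}}$.

Both reductions are deterministic and make polynomially many calls. For randomized algorithms it therefore suffices to repeat each call polynomially often and take the majority.
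\end{proof}

\begin{corollary}\label{cor}
The following statements are equivalent:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $(0,2)$-\BP{} can be solved in time $O^*(2^{o(k)})$;
\item $\FPT=\Wone$;
\item $(0,3)$-\BP{} is fixed-parameter tractable.
\end{enumerate}
\end{corollary}

\begin{proof}
Statements (ii) and (iii) are equivalent because $(0,3)$-\BP{} is $\Wone$-complete~\cite{BJOS}. By Lemma~\ref{lem:from} with $g=1$, statement (i) gives an $O^*(2^{o(|U|)})$ algorithm for \SC, and Proposition~\ref{pro:kk} yields (ii). Assume (ii), and multiply the circuit $\Gamma$ from the proof of Theorem~\ref{thm:base} by $k-\rho$ new variables. A multilinear monomial of degree $k$ occurs in the result if and only if $\opt(\PP)\le k$. Proposition~\ref{pro:kk} then yields (i).
\end{proof}

\section{Conclusion}

We have given quantitative versions of both sides of the dichotomy for planning without preconditions. With two effects, \BP{} can be solved in time $O^*(2^k)$, and its base equals that of unrestricted \SC. It also stays fixed-parameter tractable when the plan length is replaced by the number of blocked components. With any fixed number of effects, the theorem of Gaspers makes the exponent of $n$ sublinear in $k$.

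Several questions remain. The common base in Theorem~\ref{thm:base} is known only to lie in $[1,2]$. We do not know whether the bound $O^*(2^\beta)$ can be achieved deterministically. Nor do we know whether $O^*(2^k)$ is possible when actions have costs, since Lemma~\ref{lem:normal} relies on all actions being equally expensive. Finally, we have no lower bound that matches Theorem~\ref{thm:hard}.

\end{document}
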